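\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=orange]{hyperref}
\usepackage{cleveref}
\usepackage[letterpaper,left=3cm,right=3cm,top=1in,bottom=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\Lhat}{\widehat{L}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\law}{law}
\allowdisplaybreaks

\title{On the Simultaneous Evaluation of PAC-Bayes Bounds\\ with Learned Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A PAC-Bayes bound holds for all posteriors at once, but the usual Monte Carlo guarantee for its Gibbs risk holds only for a posterior chosen before the noise is drawn.
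We show that one frozen set of per-example draws serves a whole family of Gaussian posteriors, for any bounded loss, so that both mean and covariance may be trained on the draws which certify them.
The price is a margin, and a KL term multiplied by a factor determined by the covariance structure.
In high dimension \(d\) this factor has order \(\log d\) for mean-field posteriors and \(b+\log d\) for blocks of size \(b\), and these orders are optimal.
\end{abstract}

\section{Overview}

Fix a dataset \(s=\{z_1,\dots,z_m\}\) and a measurable loss \(\ell(h,z)\), with weights \(h\in\R^d\).
A PAC-Bayes certificate for a posterior \(\rho\) needs an upper bound on the Gibbs risk \(L_s(\rho)=\frac1m\sum_{i}\E_{H\sim\rho}\ell(H,z_i)\).
For neural networks the prior and posterior are typically Gaussian \citep{langford2001,dziugaite2017}.
After a change of coordinates the prior is \(\pi=\mathcal N(0,I)\) and the posterior is \(\rho_\theta=\mathcal N(\mu,S^2)\), where \(\theta=(\mu,S)\) and \(S\) is positive definite.
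We write \(\KL(\theta):=\KL(\rho_\theta\|\pi)\).

\citet{biggs2022}, refining \citet{biggsguedj2022}, showed that the estimate of \(L_s\) should use a separate draw for every example in every pass.
For \(n\) passes, let \(N=nm\), let \(\ell_1,\dots,\ell_N\) list each function \(\ell(\cdot,z_i)\) exactly \(n\) times, and put
\[ \Lhat(\theta):=\frac1N\sum_{j=1}^N\ell_j(\mu+S\xi_j),\qquad \xi_1,\dots,\xi_N\ \text{i.i.d. }\mathcal N(0,I). \]

\begin{theorem}[\citealp{biggs2022}]\label{th:old}
For \(\ell\in[0,1]\), \(\delta\in(0,1)\) and fixed \(\theta\), with probability at least \(1{-}\delta\),
\[ L_s(\rho_\theta)\le\kl^{-1}\left(\Lhat(\theta),\,\frac1N\log\frac1\delta\right), \]
where \(\kl^{-1}(q,x)=\sup\{p:\kl(q,p)\le x\}\) and \(\kl\) is the Bernoulli KL divergence.
\end{theorem}

This says nothing about a posterior chosen by looking at \(\Lhat\), so it does not justify optimising the certificate which is actually computed.
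Optimising with frozen noise is known as sample average approximation, and is used in policy search \citep{ng2000} and variational inference \citep{giordano2024,burroni2023}.
Its general theory asks for a number of draws linear in \(d\), which is unavoidable for general Lipschitz objectives, even convex ones \citep{feldman2016}.
\citet{birrell2026} gives uniform laws for repeated per-example noise, in terms of complexities of the function class.
The closest work is that of \citet{giordano2024}.
They show that few draws suffice for mean-field variational inference when the target is quadratic or has a global--local structure, and that full covariances need order \(d\) draws.
We know of no earlier guarantee for learned variances and general losses with \(N\ll d\).

\paragraph{Frozen noise.}
A \emph{covariance structure} is a linear space \(\V\) of symmetric \(d\times d\) matrices which contains \(I\) and is closed under squaring.
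By polarisation it contains every polynomial in any one of its elements, and hence every spectral function of that element.
Fix \(\lambda\ge2\), and let
\[ \Theta:=\{(\mu,S):\mu\in\R^d,\ S\in\V,\ \lambda^{-1}I\preceq S\preceq\lambda I\}. \]
Let \(a\) be the least rank of a non-zero projection in \(\V\), and define
\[ \|x\|_\V:=\max\{|Vx|:V\in\V,\ \|V\|_F\le1\},\qquad \chi:=\E\|\xi_1\|_\V^2+\frac{\log(Nd)}{a}\ \ge 1. \]
Here \(|\cdot|\) and \(\|\cdot\|_F\) are the Euclidean and Frobenius norms.
For diagonal matrices \(\|x\|_\V=\max_k|x_k|\), and for block-diagonal matrices it is the length of the longest block of \(x\).
Standard Gaussian estimates give the following values.

\begin{center}
\begin{tabular}{ll}
\toprule
Covariance structure & \(\chi\)\\
\midrule
One variance per group of at least \(\log(Nd)\) weights & \(O(1)\)\\
Diagonal (mean-field) & \(O(\log(2Nd))\)\\
Block-diagonal, with blocks of size \(b\) & \(O(b+\log(Nd))\)\\
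Unrestricted & \(O(d+\log N)\)\\
\bottomrule
\end{tabular}
\end{center}

Some form of margin is needed.
If \(n=1\), \(d\ge m\), and \(\ell(h,z_j)\) indicates that \(h_j\) is irrational, then \(L_s=1\), while an arbitrarily small \(\mu\) makes \(\Lhat=0\).
For \(\kappa>0\) we therefore define the envelope
\[ \ell^\kappa(h,z):=\sup_{h'\in\R^d}\left\{\ell(h',z)-\kappa|h-h'|^2\right\}, \]
and write \(\Lhat^\kappa\) for \(\Lhat\) computed with \(\ell^\kappa\).
For the zero-one loss of a classifier whose margin is \(1\)-Lipschitz in \(h\), \(\ell^\kappa\) is at most the usual margin loss at level \(\kappa^{-1/2}\).
Throughout, \(C\) and \(c\) denote positive constants depending only on \(\lambda\).

\begin{theorem}[Main Result]\label{th:main}
Fix \(s\), \(n\), \(\V\), \(\kappa>0\), \(\delta\in(0,1)\), and a loss which is either bounded or Lipschitz in \(h\).
With probability at least \(1{-}\delta\), simultaneously for all \(\theta\in\Theta\),
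\begin{equation}\label{eq:main}
L_s(\rho_\theta)\le\Lhat^\kappa(\theta)+C\kappa\,\frac{\chi\KL(\theta)+\log(e/\delta)}{nm}.
\end{equation}
If only posteriors with \(S=I\) are considered, the last term may be replaced by \(42\kappa(\KL(\theta)+\log\frac1\delta)/(nm)\).
\end{theorem}

No convexity, smoothness or bound on the complexity of the hypothesis class is assumed.
When the loss has some regularity, the envelope can be removed.

\begin{theorem}[Uniform Rates]\label{th:rates}
Fix \(K>0\) and put \(\Delta=\chi K+\log(e/\delta)\).
In each case below, with probability at least \(1{-}\delta\), the bound holds for all \(\theta\in\Theta\) with \(\KL(\theta)\le K\).
\begin{enumerate}
\item[(i)] If \(\ell\) is \(1\)-Lipschitz in \(h\), then \(|L_s(\rho_\theta)-\Lhat(\theta)|\le C(\Delta/N)^{1/2}\).
\item[(ii)] Let \(\ell\in\{0,1\}\). Suppose that for all these \(\theta\), all \(z\in s\) and all \(\varepsilon>0\), the weights at distance less than \(\varepsilon\) from a weight with a different loss on \(z\) have \(\rho_\theta\)-measure at most \(\Gamma\varepsilon\). Then \(|L_s(\rho_\theta)-\Lhat(\theta)|\le C(\Gamma^2\Delta/N)^{1/3}\).
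\end{enumerate}
\end{theorem}

In case (i), about \(\chi\) passes reduce the uniform Monte Carlo error to the order \(\sqrt{K/m}\) of the PAC-Bayes gap itself.
For mean-field posteriors this is a logarithmic number of passes.

Both theorems are proved in the next section.
\Cref{section:lower} shows that \(\chi\) has the optimal order for every block size in high dimension, that the exponent \(1/3\) is optimal, and that sharing draws between examples can cost \(m\) times as many passes.
\Cref{section:extension} allows arbitrarily small mean-field variances.
We have not computed \(C\), so the results for learned covariances determine rates but do not yet give numerical certificates.

\section{Proof of \Cref{th:main}}

The main result is the dual form of a transport inequality.
Let \(\Was\) be the quadratic Wasserstein distance.

\begin{theorem}[Transport Inequality]\label{th:transport}
Let \(\xi=(\xi_1,\dots,\xi_N)\) be standard Gaussian, and let \(\theta=(\mu,S)\) be a random element of \(\Theta\) with finitely many values, coupled with \(\xi\) in any way.
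Put \(p_j=\law(\mu+S\xi_j)\) and \(q=\E\rho_\theta\). Then
\[ \sum_{j=1}^N\Was^2(p_j,q)\le C\left(\chi\,\E\KL(\theta)+1\right). \]
If \(S=I\) almost surely, the sum is at most \(20\,\E|\mu|^2\).
\end{theorem}

Although \(\theta\) moves all \(N\) draws, there is no factor \(N\) on the right.
The proof reveals \(\xi\) gradually, and shows that all draws and all scales share one budget of information about \(\theta\).
Measuring information at many scales is the idea behind chained PAC-Bayes bounds \citep{audibert2007,asadi2018}.
The telescoping in \Cref{th:budget} is modelled on the converse for the Gaussian broadcast channel \citep{bergmans1974}.
Coupling through a martingale drift comes from the F\"ollmer process proofs of Talagrand's inequality \citep{lehec2013,mikulincer2021}.

Work in the setting of \Cref{th:transport}.
For \(r\in[0,1]\), let \(W(r)=(W_1(r),\dots,W_N(r))\) be \(r\xi\) plus a Brownian bridge independent of \((\theta,\xi)\).
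Then \(W\) is a standard Brownian motion with \(W(1)=\xi\). Put
\[ U(r):=\frac{\xi-W(r)}{1-r}. \]
In the filtration generated by \((\theta,\xi)\) and the past of \(W\), the process \(U\) is a martingale on \([0,1)\), and \(W(r)-\int_0^rU\) is a Brownian motion.

\begin{theorem}[Information Budget]\label{th:budget}
Let \(\Phi\) be a function of \(\theta\) with values in a Euclidean space.
Let \(Y_t=\Phi+\sqrt t\,\zeta\), with \(\zeta\) an independent standard Gaussian, and define
\[ \beta_j(r,t):=\E\big|\E[U_j(r)\mid W(r),Y_t]\big|^2,\qquad\beta:=\sum_{j=1}^N\beta_j. \]
For every non-increasing \(t:[0,1)\to(0,\infty)\),
\[ \int_0^1t(r)\,\beta(r,t(r))\,dr\le\Var\Phi:=\E|\Phi-\E\Phi|^2. \]
\end{theorem}

\begin{proof}
Let \(J(r,t)\) be the conditional mutual information \(\mathrm I(\Phi;Y_t\mid W(r))\).
The I-MMSE formula of \citet{guo2005} states that
\[ J(r,t)=\frac12\int_0^{1/t}\E\big|\Phi-\E[\Phi\mid W(r),Y_{1/x}]\big|^2dx. \]
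The integrand is non-increasing in \(x\) and at most \(\Var\Phi\).
So \(tJ(r,t)\) is non-decreasing in \(t\) and at most \(\frac12\Var\Phi\).

Let \(r<r'<1\).
Given \(\Phi\), the variable \(Y_t\) is independent of \(W\).
Also \(W(r)-\frac{r}{r'}W(r')\) is independent of \((W(r'),\Phi,Y_t)\).
The chain rule therefore gives
\[ J(r,t)-J(r',t)=\mathrm I(W(r');Y_t\mid W(r))\ge\frac{r'-r}{2}\,\beta(r,t). \]
For the inequality, note that \(W(r')-W(r)\) has law \(\mathcal N(0,(r'-r)I)\) given \(W(r)\), and has mean \((r'-r)\E[U(r)\mid W(r),Y_t]\) given \((W(r),Y_t)\).
A law with mean \(y\) has KL divergence at least \(|y|^2/(2v)\) from \(\mathcal N(0,vI)\).

For \(0\le r_0<\dots<r_k<1\) and \(t_i=t(r_i)\), these facts give
\[ \sum_{i<k}(r_{i+1}-r_i)\,t_i\,\beta(r_i,t_i)\le2\sum_{i<k}\big(t_iJ(r_i,t_i)-t_{i+1}J(r_{i+1},t_{i+1})\big)\le\Var\Phi. \]
Averaging over all shifts of a grid of mesh \(\varepsilon\) bounds the integral over \([0,1-\varepsilon]\). Now let \(\varepsilon\to0\).
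\end{proof}

A learned covariance enters the argument through non-linear functions of \(S\), such as its inverse.
We choose \(\Phi\) so that all of these become linear.
Call a function on \([\lambda^{-1},\lambda]\) \emph{regular} if its \(C^2\) norm is bounded by a constant depending only on \(\lambda\).
Let \(e_1,e_2,\dots\) be the real trigonometric system of period \(4\lambda\), ordered by frequency, and put \(\phi_k=e_k/k^2\).
The squares of the Lipschitz constants of the \(\phi_k\) are summable.
By periodic extension and Parseval's identity, a regular \(g\) can be written as \(\sum_k\hat g_k\phi_k\) with \(\sum_k\hat g_k^2\le C\).
Define
\[ \Phi(\theta):=\big(\mu,\ \sqrt\chi\,\phi_1(S),\ \sqrt\chi\,\phi_2(S),\ \dots\big)\in\R^d\oplus\V\oplus\V\oplus\cdots. \]
Since \(\theta\) has finitely many values, we may regard \(\Phi\) as lying in the finite-dimensional span of its values.
The inequality \(\log\sigma\le\sigma-1\) gives \(|\mu|^2+\|S-I\|_F^2\le2\KL(\theta)\), so
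\begin{equation}\label{eq:var}
\Var\Phi\le\E|\Phi(\theta)-\Phi(0,I)|^2\le C\chi\,\E\KL(\theta).
\end{equation}
For regular \(g\), the expansion above shows that
\begin{equation}\label{eq:linear}
g(S)=T_g\Phi\quad\text{for a linear map \(T_g\) into \((\V,\|\cdot\|_F)\) with }\|T_g\|\le C\chi^{-1/2}.
\end{equation}
The next result shows that a noisy view of one draw can essentially be simulated from a noisy view of this \(\Phi\), which does not depend on \(j\).

\begin{theorem}[Simulation]\label{th:simulation}
Fix \(j\), \(r\in(0,1)\), \(t\in(0,1]\), and regular functions \(g\) and \(f_{ik}\).
Let \(O=(O_1,O_2)\), where
\[ O_i=\mu+f_{i0}(S)W_j(r)+f_{i1}(S)G'_1+f_{i2}(S)G'_2+\sqrt t\,G_i, \]
and \(G,G'\) are standard Gaussians in \(\R^{2d}\), independent of each other and of \((\theta,W)\). Then
\[ \E\big|\E[g(S)U_j(r)\mid O]\big|^2\le C\beta_j(r,ct)+\frac{C}{N(1-r)}. \]
\end{theorem}

\begin{proof}
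Write \(U=U_j(r)\).
Every eigenvalue of an element of \(\V\) has multiplicity at least \(a\), so \(\|\cdot\|_\V\) is \(a^{-1/2}\)-Lipschitz.
By Gaussian concentration, \(\|\xi_1\|_\V^2>3\chi\) with probability at most \(1/(Nd)\).
Let \(\mathcal E\) be the event that \(W_j(r)\), \(G_1'\) and \(G_2'\) all satisfy \(\|\cdot\|_\V^2\le3\chi\).
Its complement has probability at most \(3/(Nd)\).
It is independent of \(U\), which has law \(\mathcal N(0,I/(1-r))\), so
\begin{equation}\label{eq:bad}
\E\big[|g(S)U|^2\,\mathbf 1_{\mathcal E^c}\big]\le\frac{C}{N(1-r)}.
\end{equation}

By \eqref{eq:linear}, \(O=A\Phi+\sqrt t\,G\), where the linear map \(A\) is determined by \((W_j(r),G')\).
On \(\mathcal E\) we have \(\|A\|\le C_0\), for a constant \(C_0\ge1\).
Put \(t'=t/C_0^2\), \(Y=\Phi+\sqrt{t'}\zeta\) and \(Y'=\Phi+\sqrt{t'}\zeta'\), with new independent standard Gaussians \(\zeta,\zeta'\).
On \(\mathcal E\), redefine
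\[ O=AY+(tI-t'AA^\top)^{1/2}G. \]
This does not change the joint law of \((\theta,W,G',O)\).
It makes \(\mathbf 1_{\mathcal E}\psi(O)\) measurable for \(\F:=\sigma(W(r),Y,G,G')\), for every function \(\psi\).
Testing against \(\psi(O)\) of unit \(L^2\) norm, and splitting according to \(\mathcal E\), gives
\begin{equation}\label{eq:split}
\big\|\E[g(S)U\mid O]\big\|_{L^2}\le\big\|\E[g(S)U\mid\F]\big\|_{L^2}+\big\|g(S)U\mathbf 1_{\mathcal E^c}\big\|_{L^2}.
\end{equation}

It remains to remove the factor \(g(S)\), which is not \(\F\)-measurable.
We have \(T_gY'=g(S)+Z\), where \(Z\) is a centred Gaussian element of \(\V\), independent of \((\theta,W,\F)\), with covariance at most \(C/\chi\) times the identity.
Hence, with \(\bar U=\E[U\mid\F,Y']\),
\[ \E[g(S)U\mid\F]=\E[(T_gY')U\mid\F]=\E[(T_gY')\bar U\mid\F]. \]
For a unit vector \(v\) and an orthonormal basis \((V_i)\) of \(\V\),
\[ \E|Zv|^2\le\frac C\chi\sum_i|V_iv|^2=\frac C\chi\,\E\sum_i\langle v,V_i\xi_1\rangle^2\le\frac C\chi\,\E\|\xi_1\|_\V^2\le C. \]
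So \(\E[|(T_gY')v|^2\mid\F]\le C\) for all unit \(v\).
As \(T_gY'\) is symmetric, the conditional Cauchy--Schwarz inequality gives
\[ \big|\E[g(S)U\mid\F]\big|^2\le C\,\E[|\bar U|^2\mid\F]. \]
Finally \((Y-Y',G,G')\) is independent of \((\theta,W,Y+Y')\), so \(\E|\bar U|^2=\beta_j(r,t'/2)\).
Combine this with \eqref{eq:bad} and \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of \Cref{th:transport}]
Put \(u_0=1/(2\lambda^2)\). For \(u,v\in[0,u_0]\) define
\[ g_u(\sigma)=\sigma-\frac u\sigma,\qquad k_{uv}(\sigma)=\min(u,v)-\frac{uv}{\sigma^2}. \]
Fix \(j\) and write \(H=\mu+S\xi_j\).
Given \((\theta,\xi)\), draw \(X(u_0)\) from \(\mathcal N(\mu+g_{u_0}(S)\xi_j,\,k_{u_0u_0}(S))\), and join it to \(X(0)=H\) by a standard Brownian bridge.
Given \((\theta,\xi)\), the process \(X\) is then Gaussian, with mean \(\mu+g_u(S)\xi_j\) and covariance \(k_{uv}(S)\).
Let
\[ p_j':=\law(X(u_0))*\mathcal N(0,u_0I). \]
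We transport \(p_j\) to \(p_j'\), and then \(p_j'\) to \(q\).

\emph{Step 1: a martingale coupling.}
Run \(X\) from \(u_0\) down to \(0\).
Given \((\theta,\xi,X(u_0))\), it is a Brownian motion with drift \((H-X(u))/u\), and this drift is a martingale.
Hence
\[ \alpha_j(u):=\E\left[\frac{H-X(u)}{u}\,\middle|\,X(v),\ v\in[u,u_0]\right] \]
is a martingale, as \(u\) decreases, in the natural filtration of \(X\).
By L\'evy's characterisation, \(X(u)-X(u_0)-\int_u^{u_0}\alpha_j\) is a Brownian motion in that filtration, and is therefore independent of \(X(u_0)\).
So \(H-\int_0^{u_0}\alpha_j\) has law \(p_j'\).
The martingale property now gives
\begin{equation}\label{eq:coupling}
\Was^2(p_j,p_j')\le\E\left|\int_0^{u_0}\alpha_j(u)\,du\right|^2=2\int_0^{u_0}u\,\E|\alpha_j(u)|^2du.
\end{equation}
It also gives \(\E|\alpha_j(u)|^2\le\E|\alpha_j(u/2)|^2\).
The last integral is thus at most four times the same integral over \((0,u_0/2]\).

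\emph{Step 2: bounding the drift.}
Fix \(u\in(0,u_0/2]\), and put \(O=(X(u),X(u_0))\).
Given \(O\), the path between these two times is a bridge independent of \((\theta,\xi)\).
So \(\alpha_j(u)=\E[(H-X(u))/u\mid O]\), and its second moment depends only on the law of \((\theta,\xi,O)\).
We realise this law in the form required by \Cref{th:simulation}.

Let \(r=1-u/(64\lambda^2)\), \(D=\operatorname{diag}(\sqrt u,\sqrt{u_0})\), and
\[ \Sigma(\sigma):=\left[k_{vv'}(\sigma)-\frac{1-r}{r}\,g_v(\sigma)g_{v'}(\sigma)\right]_{v,v'\in\{u,u_0\}}. \]
We have \([vv']\preceq u_0[\min(v,v')]\) and \(\sigma^2\ge2u_0\).
Together with \(u\le u_0/2\), this gives
\[ [k_{vv'}]\succeq\tfrac12[\min(v,v')]\succeq\tfrac18D^2. \]
The subtracted matrix has norm at most \(4\lambda^2(1-r)=u/16\), so \(\Sigma\succeq D^2/16\).
With \(t=u/32\) we may therefore write \(\Sigma(\sigma)=tI+DM(\sigma)D\), where \(M(\sigma)\succeq I/32\).
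The entries \(\Sigma_{11}\) and \(\Sigma_{12}\), and their first two derivatives in \(\sigma\), are \(O(u)\).
So the entries of \(M\) are regular, uniformly in \(u\).
The same holds for \(M^{1/2}\), as the square root is smooth on positive definite matrices.
Now set
\[ O=\Big(\mu+\tfrac1r\,g_v(S)W_j(r)\Big)_{v\in\{u,u_0\}}+(DM^{1/2})(S)\,G'+\sqrt t\,G, \]
where each entry of \(DM^{1/2}\) is applied to \(S\).
Given \((\theta,\xi)\), the vector \(W_j(r)/r\) has law \(\mathcal N(\xi_j,\frac{1-r}{r}I)\).
So \(O\) has the required conditional law, and we keep the names \(X(u),X(u_0)\) for its components.

Given \((\theta,\xi)\), the vectors \((H-X(u))/u\) and \(S^{-1}U_j(r)\) are jointly Gaussian with \(O\).
Both have mean \(S^{-1}\xi_j\).
Their covariances with \(X(v)\), for \(v\in\{u,u_0\}\), are \(-k_{uv}(S)/u\) and \(-S^{-1}g_v(S)\) respectively, and both equal \(vS^{-2}-I\).
Their difference therefore has mean zero given \((\theta,\xi,O)\), so
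\[ \alpha_j(u)=\E[S^{-1}U_j(r)\mid O]. \]
\Cref{th:simulation} gives \(\E|\alpha_j(u)|^2\le C\beta_j(r,c(1-r))+C/(Nu)\).
By Step 1 and \Cref{th:budget},
\begin{equation}\label{eq:fine}
\sum_j\Was^2(p_j,p_j')\le C\int_0^1(1-r)\,\beta(r,c(1-r))\,dr+C\le C(\Var\Phi+1).
\end{equation}

\emph{Step 3: the smoothed laws.}
Write \(g=g_{u_0}\) and \(k=k_{u_0u_0}\), so that \(k\ge u_0/2\) and \(g^2+k=\sigma^2-u_0\).
With an independent standard Gaussian \(G\) in \(\R^d\), put
\[ R(r)=\mu+g(S)W_j(r)+\big((1-r)g(S)^2+k(S)\big)^{1/2}G,\qquad r\in[0,1]. \]
Convolving the laws of \(R(1)\) and \(R(0)\) with \(\mathcal N(0,u_0I)\) gives \(p_j'\) and \(q\) respectively.
Let \(\psi\) be smooth with compact support.
For each value of \(\theta\), the average \(\E_G\psi(R(r))\) solves the backward heat equation as a function of \((r,W_j(r))\).
So It\^o's formula gives
\[ \E\psi(R(r))-\E\psi(R(0))=\int_0^r\E\big\langle\nabla\psi(R(v)),\,g(S)U_j(v)\big\rangle\,dv. \]
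The laws of \(R(r)\) thus solve the continuity equation with velocity \(\E[g(S)U_j(r)\mid R(r)]\).
The \(\Was\)-length of such a curve is at most the integrated \(L^2\) norm of its velocity \citep[Theorem 8.3.1]{ambrosio2008}.
Convolution does not increase \(\Was\), so
\begin{equation}\label{eq:velocity}
\Was(p_j',q)\le\int_0^1\big\|\E[g(S)U_j(r)\mid R(r)]\big\|_{L^2}\,dr.
\end{equation}
The function \(((1-r)g^2+k-u_0/4)^{1/2}\) is regular, uniformly in \(r\).
Hence \(R(r)\) can be realised as a component of the observation in \Cref{th:simulation}, with \(t=u_0/4\).
The integrand in \eqref{eq:velocity} is then at most \(C\beta_j(r,c)^{1/2}+C(N(1-r))^{-1/2}\).
By Cauchy--Schwarz and \Cref{th:budget},
\[ \sum_j\Was^2(p_j',q)\le C\int_0^1\beta(r,c)\,dr+C\le C(\Var\Phi+1). \]
With \eqref{eq:fine}, \eqref{eq:var} and the triangle inequality, this proves the first claim.

\emph{Step 4: the constant when \(S=I\).}
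Take instead \(\Phi=\mu\), \(u_0=1/2\) and \(X(u)=\mu+W_j(1-u)\).
Then \eqref{eq:coupling} and \eqref{eq:velocity} still hold.
Note that \(\beta_j(r,t)\) is non-increasing in \(t\), by Jensen's inequality.
For \(u<1/2\) and \(r=1-u/2\), the martingale property of \(U\) gives \(\alpha_j(u)=\E[U_j(r)\mid X(u),X(u_0)]\).
Put
\[ B=W_j(1-u)-W_j(\tfrac12),\qquad B^\circ=B-\frac{\frac12-u}{r}\,W_j(r),\qquad\eta=W_j(\tfrac12)-\frac{W_j(r)-B}{1+u}. \]
The Gaussian vectors \(\eta\) and \(B^\circ\) are linear in the path of \(W_j\) on \([0,r]\), and are uncorrelated with each other and with \(W_j(r)\).
So they are independent of each other and jointly independent of \((\mu,\xi,W(r))\).
The coordinates of \(\eta\) have variance \(u/(2+2u)\ge u/3\).
Since \((X(u),X(u_0))\) is a function of \((\mu+\eta,B^\circ,W_j(r))\), we get \(\E|\alpha_j(u)|^2\le\beta_j(1-u/2,u/3)\).
By \eqref{eq:coupling} and \Cref{th:budget} with \(t(r)=\frac23(1-r)\),
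\[ \sum_j\Was^2(p_j,p_j')\le12\Var\mu. \]
In \eqref{eq:velocity} we have \(g=1/2\) and noise variance at least \(1/4\), so
\[ \sum_j\Was^2(p_j',q)\le\frac14\int_0^1\beta(r,\tfrac14)\,dr\le\Var\mu. \]
The claim follows from \((\sqrt{12}+1)^2<20\).
\end{proof}

The passage from transport to an exponential moment follows \citet{bobkov1999}.

\begin{proof}[Proof of \Cref{th:main}]
Let \(\gamma\) be the standard Gaussian law on \(\R^{Nd}\).
Let \(\xi\) have any law \(Q\) with \(\KL(Q\|\gamma)<\infty\), and let \(\theta\) be a function of \(\xi\) with finitely many values.
By the inequality of \citet{talagrand1996}, \(\xi\) can be coupled with \(\xi^*\sim\gamma\) so that \(\E|\xi-\xi^*|^2\le2\KL(Q\|\gamma)\).
Apply \Cref{th:transport} to \((\theta,\xi^*)\), and use \(S\preceq\lambda I\) and the triangle inequality.
For a constant \(C_1\), this gives
\begin{equation}\label{eq:tilted}
\sum_j\Was^2(\law(\mu+S\xi_j),q)\le C_1\big(\chi\,\E\KL(\theta)+1+\KL(Q\|\gamma)\big).
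\end{equation}
By definition, \(\ell_j(h')-\ell_j^\kappa(h)\le\kappa|h-h'|^2\).
Integrating this over optimal couplings shows that \(N\,\E[L_s(\rho_\theta)-\Lhat^\kappa(\theta)]\) is at most \(\kappa\) times the left side of \eqref{eq:tilted}.

For a finite set \(\Theta_0\subset\Theta\), define
\[ F(\xi)=\max_{\theta\in\Theta_0}\left\{\frac{N}{C_1\kappa}\big(L_s(\rho_\theta)-\Lhat^\kappa(\theta)\big)-\chi\KL(\theta)\right\}. \]
Choosing \(\theta\) to be a maximiser gives \(\E_QF\le1+\KL(Q\|\gamma)\).
As \(F\) has at most linear growth, we may take \(dQ\propto e^Fd\gamma\), which gives \(\E_\gamma e^F\le e\).
By monotone convergence this extends to a countable dense subset of \(\Theta\).
It then extends to all of \(\Theta\), because each term is continuous in \(\theta\).
(The envelope is continuous since \(\ell_j^\kappa+\kappa|\cdot|^2\) is finite and convex.)
Markov's inequality now gives \eqref{eq:main}.

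When \(S=I\), the right side of \eqref{eq:tilted} may be replaced by
\[ \left(\sqrt{20\,\E|\mu|^2}+\sqrt{2\KL(Q\|\gamma)}\right)^2\le21\,\E|\mu|^2+42\KL(Q\|\gamma)=42\big(\E\KL(\theta)+\KL(Q\|\gamma)\big), \]
and the same argument applies.
\end{proof}

\begin{proof}[Proof of \Cref{th:rates}]
In case (i), \(\ell^\kappa\le\ell+1/(4\kappa)\).
Apply \Cref{th:main} to \(\ell\) and \(-\ell\), each with \(\delta/2\), and take \(\kappa=(N/\Delta)^{1/2}\).

In case (ii), let \(\ell'=-(-\ell)^\kappa\).
Then \(0\le\ell'\le\ell\) and \((\ell')^\kappa\le\ell\).
Also \(\ell'=\ell\) except at distance less than \(\kappa^{-1/2}\) from a weight with a different loss.
\Cref{th:main} applied to \(\ell'\) gives
\[ L_s(\rho_\theta)\le\Lhat(\theta)+\Gamma\kappa^{-1/2}+C\kappa\Delta/N. \]
Take \(\kappa=(\Gamma N/\Delta)^{2/3}\), and repeat the argument for \(1-\ell\).
\end{proof}

\section{Lower Bounds}\label{section:lower}

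\begin{theorem}[Optimality]\label{th:lower}
Let \(\lambda=2\) and \(1\le K\le N\).
In each case below there is a function \(\theta(\xi)\in\Theta\), with \(\KL(\theta)\le K\), which satisfies the stated inequality.
\begin{enumerate}
\item[(i)] Let \(\V\) be block-diagonal with blocks of any size \(b\) dividing \(d\), and let \(d\ge(2N)^C\). There is a \(1\)-Lipschitz loss, not depending on \(z\), for which
\[ \E[L_s(\rho_\theta)-\Lhat(\theta)]\ge c\sqrt{\frac{(b+\log d)K}{N}}. \]
\item[(ii)] Let \(n=1\) and \(d\ge m\). For the zero-one loss of a linear classifier on a suitable dataset, which satisfies \Cref{th:rates}(ii) with \(\Gamma=2\),
\[ \E[L_s(\rho_\theta)-\Lhat(\theta)]\ge c\,(K/N)^{1/3}. \]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let \(f(h)\) be the length of the longest block of \(h\), and take \(\ell=-f\).
Let \(v_j\in\R^d\) keep the longest block of \(\xi_j\) and be zero elsewhere.
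The orthogonal projection \(P\) onto the span of the \(v_j\) is block-diagonal and has rank at most \(N\).
Take \(\varepsilon=\sqrt{K/N}\) and \(\theta=(0,I+\varepsilon P)\).
Since \(\log(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2\), we have \(\KL(\theta)\le N\varepsilon^2=K\).

On the frozen draws, \(f(S\xi_j)\ge(1+\varepsilon)f(\xi_j)\).
On a fresh draw \(G\), \(f(SG)\le f(G)+\varepsilon f(PG)\), as \(f\) is a norm. Hence
\[ \E[L_s(\rho_\theta)-\Lhat(\theta)]\ge\varepsilon\big(\E f(G)-\E f(PG)\big). \]
Comparing \(f(G)\) with one block and with the largest coordinate gives \(\E f(G)\ge c\sqrt{b+\log d}\).

Let \(\nu\) be the largest number of the \(v_j\) which lie in the same block.
At most \(N\) blocks of \(P\) are non-zero, and each has rank at most \(\nu\).
Gaussian concentration gives \(\E[f(PG)\mid\xi]\le\sqrt\nu+\sqrt{2\log N}\).
For each \(j\), the number of other draws sharing its block is binomial with parameters \((N-1,b/d)\).
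So \(\E e^{\nu-1}\le Ne^{2Nb/d}\), and \(\E\nu\le1+\log N+2Nb/d\).
If \(d\ge(2N)^C\) with \(C\) large enough, it follows that \(\E f(PG)\le\frac12\E f(G)\).

(ii) Take the coordinate vectors as examples, all with positive labels, so that \(\ell_j(h)=\mathbf 1\{h_j\le0\}\).
Put \(\varepsilon=(K/N)^{1/3}\) and \(k=\lfloor2N\varepsilon\rfloor\ge N\varepsilon\ge1\).
Let \(\nu\) count the indices \(j\) for which the \(j\)th coordinate of \(\xi_j\) lies in \((-\varepsilon,0]\).
It is binomial, with mean between \(N\varepsilon/5\) and \(N\varepsilon/2\).
Set \(\mu_j=\varepsilon\) for \(\min(\nu,k)\) of these indices, \(\mu_j=0\) otherwise, and \(S=I\).
Then \(\KL(\theta)\le k\varepsilon^2/2\le K\).

At \(\mu=0\) the estimate is unbiased.
Each selected index lowers \(\Lhat\) by \(1/N\), and lowers \(L_s\) by at most \(1/(2N)\).
Finally,
\[ \E\min(\nu,k)\ge\E\nu-\frac{\E\nu^2}{4k}\ge\frac12\,\E\nu, \]
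so the expected gap is at least \(\varepsilon/20\).
\end{proof}

In the setting of part (i), \(\chi\) has order \(b+\log d\).
With \Cref{th:rates}(i), this determines the worst-case uniform error up to an absolute constant for every block size, from mean-field to full covariance.
Truncating the loss at a high level shows that the order of \(\chi\) in \eqref{eq:main} is also optimal for bounded losses.

The loss in part (i) ignores the data.
If one draw is shared by all examples in a pass, as in \citet{langford2001}, the same lower bound therefore holds with \(N\) replaced by \(n\), for \(K\le n\).
The factor \(m\) which \citet{biggs2022} saves for a single posterior is thus also saved uniformly over posteriors.

\section{Small Variances and Out-of-Sample Risk}\label{section:extension}

Trained posteriors may have some very small variances.
In the mean-field case no lower limit on them is needed.

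\begin{theorem}[Mean-Field Bound]\label{th:meanfield}
Fix \(s\), \(n\), \(\kappa\), \(\delta\) and \(\ell\) as in \Cref{th:main}.
With probability at least \(1{-}\delta\), simultaneously for all \(\mu\in\R^d\) and all \(S=\operatorname{diag}(\sigma)\) with \(\sigma\in(0,2]^d\),
\[ L_s(\rho_\theta)\le\Lhat^\kappa(\theta)+C\kappa\,\frac{\log(2Nd)\KL(\theta)+\log(e/\delta)}{nm}, \]
where \(C\) is an absolute constant.
\end{theorem}

\begin{proof}
Given \(\theta\), let \(J=\{k:\sigma_k<1/2\}\).
Each \(k\in J\) contributes at least \(\frac14+\frac12\mu_k^2\) to \(\KL(\theta)\).
For \(k\in J\), round \(\mu_k\) and \(\sigma_k\) towards zero to multiples of \(\varepsilon=1/(Nd)\), and call the result \((\tilde\mu,\tilde S)\).
Let the pattern \(\omega\) consist of \(J\) and the rounded values on \(J\), and give it the weight
\[ w(\omega)=\prod_{k\in J}\frac{\varepsilon^2e^{-\tilde\mu_k^2}}{6d}. \]
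There are at most \(2/\varepsilon\) choices of \(\tilde\sigma_k\), and \(\sum_{x\in\varepsilon\mathbb Z}e^{-x^2}\le3/\varepsilon\).
So the weights sum to at most \((1+1/d)^d\le e\).
Also \(\log(1/w(\omega))\le C\log(2Nd)\KL(\theta)\).

Let \(T_\omega\) be the \(1\)-Lipschitz map which replaces \(h_k\) by \(\tilde\mu_k+\tilde\sigma_kh_k\) for \(k\in J\).
For every \(\omega\), apply \Cref{th:main} to the loss \(\ell^{3\kappa}(T_\omega h,z)\), with \(\lambda=2\), envelope parameter \(3\kappa\), and failure probability \(\delta w(\omega)/(2e)\).
The envelope of this loss is at most \(\ell^{3\kappa/2}(T_\omega h,z)\).
Use the bound at the parameter which equals \((0,1)\) on \(J\) and agrees with \(\theta\) elsewhere; its KL divergence is at most \(\KL(\theta)\).
With probability at least \(1-\delta/2\), for all \(\theta\), and with \(G\) a fresh draw,
\[ \sum_j\E_G\,\ell_j^{3\kappa}(\tilde\mu+\tilde SG)\le\sum_j\ell_j^{3\kappa/2}(\tilde\mu+\tilde S\xi_j)+C\kappa\big(\log(2Nd)\KL(\theta)+\log(e/\delta)\big). \]
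To undo the rounding, use
\[ \ell_j(h)\le\ell_j^{3\kappa}(\tilde h)+3\kappa|h-\tilde h|^2,\qquad\ell_j^{3\kappa/2}(\tilde h)\le\ell_j^\kappa(h)+3\kappa|h-\tilde h|^2. \]
The total cost is at most \(C\kappa\varepsilon^2(Nd+|\xi|^2)\).
By Gaussian concentration, this is at most \(C\kappa\log(e/\delta)\) with probability at least \(1-\delta/2\).
\end{proof}

These bounds hold for every fixed dataset, so they combine directly with a PAC-Bayes theorem.
Let \(\ell\in[0,1]\), let \(s\) be an i.i.d. sample of size \(m\ge8\), and let the prior not depend on \(s\).
Write \(L\) for the out-of-sample Gibbs risk, and \(\bar L(\theta)\) for the right side of \Cref{th:main} or \Cref{th:meanfield}.
The bound of \citet{maurer2004} and a union bound give, with probability at least \(1{-}2\delta\), for all \(\theta\) in the corresponding family,
\[ L(\rho_\theta)\le\kl^{-1}\left(\min\{1,\bar L(\theta)\},\ \frac{\KL(\theta)+\log(2\sqrt m/\delta)}{m}\right). \]
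Once the data and noise are drawn, the right side is a deterministic function of \(\theta\), and it remains valid wherever an optimiser stops.

The outer denominator here must be \(m\), since extra passes do not supply new data.
In particular, the test set bound of \citet[Theorem 5]{biggs2022}, which has denominator \(nm\), needs the restriction \(n=1\).
For \(m=1\) and \(\ell(h,z)=z\) with \(z\) a fair coin, that bound equals \(1-\delta^{1/n}\) with probability \(1/2\), which is below the true risk \(1/2\) for large \(n\).
\Cref{th:old} is unaffected.

\end{document}
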